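# Resolving $S$ Pulses of Unknown Shape from $(1+\delta)S+O(\log(T/\Delta))$ Frequencies with Polynomial Noise Amplification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many frequencies must be measured to resolve $S$ copies of an unknown pulse, separated by $\Delta$ in an interval of length $T$, from noisy snapshots. For any fixed $\delta>0$ and any $b\ge2$, a random design with $(1+\delta)S+\log(T/\Delta)/\log b+O(1)$ frequencies suffices. The amplitude matrix must have full row rank. The pulse spectrum must be bounded above and away from zero on a band of width $O(S/\Delta)$, and is otherwise arbitrary. For each fixed signal, with any prescribed constant probability, a self-calibrating variant of ESPRIT finds the locations up to a common shift. Noise is amplified by a polynomial in the number of frequencies and the spectral dynamic range, provided the amplified noise is below $1/b$. The degree depends on $\delta$ and the failure probability. With $O(S)$ in place of $(1+\delta)S$, a band of width $O(1/\Delta)$ is enough. For small noise and failure probability, each of the two terms in the count is necessary with leading constant one, even when the pulse is known.**

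***Index Terms*—compressed sensing, blind deconvolution, array calibration, ESPRIT, sample complexity**

## I. Introduction

We consider a stream of $S$ pulses with a common unknown shape, observed through noisy Fourier measurements over several snapshots. The amplitudes change between snapshots and the locations do not. The same model describes a sensor array with unknown gains and phases, where each frequency costs one receiver. A uniform grid needs about $T/\Delta$ frequencies to resolve all pulse streams with separation $\Delta$ in $[0,T)$. We seek the smallest number that any design can achieve without losing stability.

For a known pulse, ESPRIT [3] and related methods are well understood on uniform grids [4], [5], and random sampling reduces the number of measurements [6], [7]. Kapralov [8] estimates the coefficients on a given discrete support from $O(S)$ samples drawn independently of that support. Stable sampling at $1+\delta$ times the critical density is possible when the samples may depend on the support [9].

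For an unknown pulse, subspace methods go back to [10]–[12], and noiseless identifiability is studied in [13], [14]. Eldar, Liao and Tang [15] prove identifiability with $S+1$ sensors for uncorrelated amplitudes under a nondegeneracy condition. Their error bounds concern uniform arrays.

The closest results are those of Kalra and Lee [1], [2], who analyze ESPRIT with on the order of $S\log S$ random doublets and arbitrary full-rank amplitudes. Their bound contains a pulse-dependent term that persists without noise. Its noise term is proportional to $T$, so it certifies an error below $\Delta$ only for noise of order $\Delta/T$.

Our goal is to reach the counting bound of about $S$ frequencies for an unknown pulse, with no smoothness assumption on its spectrum and no randomness in the locations or amplitudes. There are two contributions.

First, Theorem IV.1 shows that $(1+\delta)S+\log(T/\Delta)/\log b+O(1)$ frequencies suffice for each fixed signal, with constant failure probability. It requires full-rank amplitudes, a spectrum of bounded dynamic range on a band of width $O(S/\Delta)$, and polynomially small noise. The costs of the number of pulses and of the separation thus add, and $S$ is multiplied by no logarithm.

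Second, Theorem V.1 shows that each cost is unavoidable even for a known pulse. In the regime of polynomial noise amplification, ignorance of the pulse therefore changes neither leading constant.

The difficulty is that every frequency brings an unknown gain, and only about $\delta S$ spare rows are available to determine all of them. We bound the determinant of the calibration equations by evaluating it at a complex sampling step, where the equations become diagonally dominant. This leaves few ill-conditioned directions. Shift invariance confines the resulting ambiguity to few coordinates, and a small independent design removes it.

## II. Notation

We write $\|A\|$, $\|A\|_F$, $\sigma_k(A)$, $\kappa(A)$ and $A^\dagger$ for the spectral norm, Frobenius norm, $k$th singular value, condition number and pseudoinverse. Let $a\vee b=\max(a,b)$, $[n]=\{1,\dots,n\}$ and $e(x)=\exp(-\mathrm j2\pi x)$. The distance from $x$ to the nearest integer is $|x|_{\mathbb T}$. A subset of $\mathbb R$ is $\Delta$-separated if its points are at least $\Delta$ apart. For matrices with orthonormal columns, $\operatorname{dist}(\widehat U,U)=\|\widehat U\widehat U^{\mathsf H}-UU^{\mathsf H}\|$.

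## III. Perturbation Analysis of Self-Calibrating ESPRIT

Let $S\ge2$ and let $\mathcal T=\{\tau_1<\dots<\tau_S\}\subset[0,T)$ be $\Delta$-separated. The $l$th snapshot is $\sum_k x_{k,l}\,g(t-\tau_k)$ for $l\in[L]$. Its Fourier transform is measured on a finite set $\Omega\subset\mathbb R$, which gives

$$\widehat Y=G\Phi X+Z .$$

Here $G$ is diagonal with the pulse spectrum $G(\omega)$ as its entries, $\Phi_{\omega,k}=e(\omega\tau_k)$, the matrix $X\in\mathbb C^{S\times L}$ has full row rank, and $Z$ is noise. Let $U$ be an orthonormal basis for the range of $G\Phi$, and let $\widehat U$ be an estimate of it. A common shift of the locations can be absorbed into $g$, so we measure the error by

$$\operatorname{md}(\mathcal T,\widehat{\mathcal T})=\min_{t\in\mathbb R}\ \min_{\pi\in\operatorname{perm}(S)}\ \max_k|\widehat\tau_{\pi(k)}-\tau_k-t| .$$

Fix $b\ge2$ and put

$$J=\left\lceil\frac{\log(T/\Delta)}{\log b}\right\rceil,\qquad \xi_i=\min\left(\frac{b^i}{4T},\frac1{4\Delta}\right),\quad 0\le i\le J .$$

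Given a subarray $\Omega_1$ and a displacement $\Gamma$, we use

$$\Omega=\Omega_1\cup\Omega_2\cup\{0,\xi_0,\dots,\xi_J\},\qquad \Omega_2=\Omega_1+\Gamma. \tag{1}$$

Subscripts 1 and 2 on $\Phi$, $G$ and $\widehat U$ denote restriction to the two subarrays. Thus $\Phi_2=\Phi_1D$, where $D=\operatorname{diag}(z_k)$ and $z_k=e(\Gamma\tau_k)$. The estimator has four steps.

1. Find a unit vector $\widehat h$ minimizing $\|(I-\widehat U_1\widehat U_1^\dagger)\operatorname{diag}(h)\widehat U_2\|_F$.
2. Compute the eigenvectors $v_1,\dots,v_S$ of $\widehat\Psi=\widehat U_1^\dagger\operatorname{diag}(\widehat h)\widehat U_2$, in any order, and set $y_k=\widehat Uv_k$.
3. Form the ratios $w_{k,i}=y_k(\xi_i)\,y_1(0)/\big(y_k(0)\,y_1(\xi_i)\big)$.
4. Starting from $t_{k,-1}=0$, let $t_{k,i}$ be the solution of $e(\xi_it)=w_{k,i}/|w_{k,i}|$ nearest to $t_{k,i-1}$. Return $\widehat\tau_k=t_{k,J}$.

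Estimating gain ratios jointly with the ESPRIT matrix is an established device [11], [12], and so is unwrapping across several baselines [16]. The computation consists of matrix decompositions of size at most $|\Omega|$, with no search over locations.

To describe when the estimator is stable, associate with $B\in\mathbb C^{S\times S}$ the exponential sums

$$f_k(\omega)=\sum_{l}B_{lk}\,e\big(\omega(\tau_l-\tau_k)\big).$$

The exponents of $f_1$ are nonnegative and those of $f_S$ are nonpositive. Hence $\Lambda=(\mathcal T-\tau_1)\cup(\mathcal T-\tau_S)$ is $\Delta$-separated and has $2S-1$ points. Let $c(B)\in\mathbb C^\Lambda$ be the coefficient vector of $f_1-f_S$. Its entries are $B_{11}-B_{SS}$, the $B_{l1}$ with $l>1$, and the $-B_{lS}$ with $l<S$.

We call $\Omega_1$ *$Q$-rigid* if, for all $u\in\mathbb C^{\Omega_1}$ and all $B$,

$$\|c(B)\|\le Q\,\|E\|_F,\qquad\text{where } E=\operatorname{diag}(u)\Phi_1-\Phi_1B. \tag{2}$$

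Note that $|E_{\omega,k}|=|u_\omega-f_k(\omega)|$.

**Proposition III.1.** *There is an absolute constant $c_0$ with the following property. Suppose that $\Omega_1$ is $Q$-rigid, that $|z_k-z_l|\ge1/Q$ for $k\ne l$, and that*

$$Q\ge|\Omega|\vee\frac{\max_\Omega|G|}{\min_\Omega|G|}.$$

*Then $\sigma_S(\Phi_1)\ge1/Q$. If also $\operatorname{dist}(\widehat U,U)\le Q^{-c_0}/b$, then*

$$\operatorname{md}(\mathcal T,\widehat{\mathcal T})\le Q^{c_0}\,\Delta\operatorname{dist}(\widehat U,U).$$

The bound requires no relation between $G(\omega)$ and $G(\omega+\Gamma)$. The task is now to find a rigid subarray that has barely more than $S$ points and almost coincides with its translate.

## IV. ESPRIT with Random-Progression Subarrays

Lemma B.1 in the Appendix constructs a random union $\mathcal A(n,\eta)$ of arithmetic progressions with at most $C_0n/\eta$ points, where $C_0$ is an absolute constant. Given $\delta,\eta\in(0,1)$, set

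$$\eta_0=\eta/5,\qquad d=4\vee\lceil\delta S/8\rceil,\qquad n_0=2\vee\left\lceil\frac{\delta\eta_0S}{4C_0}\right\rceil .$$

Draw $\Gamma$ uniformly from $[1/\Delta,2/\Delta]$, independently of $\mathcal A$. We use (1) with one of two subarrays:

- **Design (i):** $\Omega_1=\{n\Gamma:0\le n<S+2d\}\cup\mathcal A(n_0,\eta_0)$.
- **Design (ii):** $\Omega_1=\mathcal A(2S-1,\eta_0)$.

**Theorem IV.1.** *There is an absolute constant $C_1$ for which the following holds. Define $M$, $W$ and $C$ by*

| Design | $M$ | $W$ | $C$ |
|---|---|---|---|
| (i) | $(1+\delta)S+J+C_1/\eta$ | $11S/\Delta$ | $C_1(\delta\eta)^{-5}$ |
| (ii) | $C_1S/\eta+J$ | $8/\Delta$ | $C_1$ |

*Then $|\Omega|\le M$ and $\Omega\subset[-W,W]$.*

*Fix, independently of the design, a $\Delta$-separated $\mathcal T\subset[0,T)$, a matrix $X$ of full row rank, and a function $G$ with $0<G_{\min}\le|G|\le\rho\,G_{\min}$ on $[-W,W]$. Let $Z$ have i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries, and let $\widehat U$ consist of the $S$ leading left singular vectors of $\widehat Y$. Define the effective noise level*

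$$\nu=\frac{\kappa(X)\,\varsigma+\varsigma^2}{\sqrt L},\qquad\text{where }\ \varsigma=\frac{\sigma}{G_{\min}\,\sigma_S(X/\sqrt L)} .$$

*If $(\rho M)^C\nu\le1/b$, then with probability at least $1-\eta$,*

$$\operatorname{md}(\mathcal T,\widehat{\mathcal T})\le(\rho M)^C\,\nu\,\Delta . \tag{3}$$

**Remark IV.2.** The base $b$ trades measurements against noise. For $b=2$, the admissible noise depends on the separation only through a power of $\log(T/\Delta)$. For $b=2\vee(T/\Delta)$, the number of frequencies does not depend on the separation at all, and the admissible noise is proportional to $\Delta/T$.

The bound (3) vanishes with the noise, and it decays as $L^{-1/2}$ when $XX^{\mathsf H}/L$ is fixed. Design (ii) has the same order of aperture as [1] and removes both the factor $\log S$ and the pulse-dependent error, at the cost of $J$ further frequencies. Design (i) reaches the counting bound with an aperture larger by a factor of order $S$.

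In three respects [1] is stronger: its noise term contains no power of $M$, its failure probability decreases with $M$, and its frequencies lie on a fixed grid. Our constants are large, so the theorem describes scaling and makes no claim about small arrays.

## V. Lower Bounds on the Number of Measurements

A *scheme* consists of a random set of at most $M$ real frequencies, drawn independently of the signal, together with an arbitrary estimator. It *resolves* a signal if $\operatorname{md}(\mathcal T,\widehat{\mathcal T})<\Delta/4$ with probability at least $1-\eta$.

**Theorem V.1.** *Let $T/\Delta\ge2S$, and let $G\equiv1$ be known.*

*(a) If a scheme resolves every $\Delta$-separated $\mathcal T$ for $X=\sqrt L\,[I_S\ \,0]$ and a given $\sigma\in(0,1]$, then*

$$M\ge\frac{\log\big((1-\eta)T/(4\Delta)\big)}{\log(1+8/\nu)} .$$

*(b) If a scheme resolves every $\Delta$-separated $\mathcal T$ for $\sigma=0$ and every $X\in\mathbb C^{S\times2S}$ with $\kappa(X)\le S$, then $M\ge(1-\eta)S-O(S^{2/3})$.*

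To compare the two theorems, fix $\delta$ and $\eta$, and let $\log(1/\nu)$ grow faster than $\log\big(\rho(S+\log(T/\Delta))\big)$. We may then take $\log b=(1-o(1))\log(1/\nu)$, and design (i) resolves the pulses with

$$(1+\delta)S+(1+o(1))\frac{\log(T/\Delta)}{\log(1/\nu)}+O(1)$$

frequencies. As $\delta$ and $\eta$ decrease, this count is asymptotically optimal whenever one of the first two terms dominates. In general it is asymptotically within a factor of two.

## VI. Conclusion

With full-rank amplitudes, a sufficiently wideband pulse and polynomially small noise, about $S+\log(T/\Delta)/\log(1/\nu)$ random frequencies resolve a fixed stream of pulses of unknown shape. Each term is needed even for a known pulse. We have not shown that the count $(1+\delta)S$ is attainable with aperture $O(1/\Delta)$, and the best exponent in (3) remains open.

## Appendix

### A. Proof of Proposition III.1

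Apply (2) with $u=0$ and with $B$ having first column $x$ and all other columns zero. This gives $\|x\|\le Q\|\Phi_1x\|$, which is the first claim. In particular $S\le Q$.

Scale $G$ so that $1\le|G|\le Q$ on $\Omega$, and put $\varepsilon=\operatorname{dist}(\widehat U,U)$. We write $O_*(\varepsilon)$ for a quantity whose norm is at most $\varepsilon$ times an absolute power of $Q$. Finitely many such bounds occur, and $c_0$ is chosen large compared with their exponents.

Let $A=\widehat U^{\mathsf H}G\Phi$. Then $\widehat UA=G\Phi+O_*(\varepsilon)$, so

$$\widehat U_1A=G_1\Phi_1+O_*(\varepsilon),\qquad \widehat U_2A=G_2\Phi_1D+O_*(\varepsilon). \tag{4}$$

We have $\|A\|\le Q^2$ and $\sigma_S(\widehat U_1A)\ge1/(2Q)$. Hence $\|A^{-1}\|\le2Q$ and $\|\widehat\Psi\|\le\|\widehat U_1^\dagger\|\le2Q^3$.

Let $h^\star_\omega=G(\omega)/G(\omega+\Gamma)$. By (4), $\operatorname{diag}(h^\star)\widehat U_2=\widehat U_1ADA^{-1}+O_*(\varepsilon)$. The minimum in step 1 is therefore $O_*(\varepsilon)$, which means

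$$\operatorname{diag}(\widehat h)\widehat U_2-\widehat U_1\widehat\Psi=O_*(\varepsilon).$$

Put $u_\omega=\widehat h_\omega/h^\star_\omega$ and $B=A^{-1}\widehat\Psi AD^{-1}$. Multiplying by $G_1^{-1}$ on the left and by $AD^{-1}$ on the right gives

$$\operatorname{diag}(u)\Phi_1-\Phi_1B=O_*(\varepsilon). \tag{5}$$

Rigidity yields $B_{l1}=O_*(\varepsilon)$ for $l>1$. The first column of (5) then shows that $u=\alpha\mathbf 1+O_*(\varepsilon)$ with $\alpha=B_{11}$. Since $\|u\|\ge1/Q$, we have $|\alpha|\ge Q^{-2}/2$. Substituting into (5) gives $B=\alpha I+O_*(\varepsilon)$, and so

$$\alpha^{-1}A^{-1}\widehat\Psi A=D+O_*(\varepsilon).$$

By Gershgorin's theorem, this matrix has one simple eigenvalue $z_k+O_*(\varepsilon)$ for each $k$. The eigenvalue equation and the gap $1/Q$ show that the corresponding unit eigenvector is $O_*(\varepsilon)$ outside coordinate $k$. Thus, up to scaling and for some permutation $\pi$,

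$$y_k(\omega)=G(\omega)\,e(\omega\tau_{\pi(k)})+O_*(\varepsilon).$$

The gains cancel in step 3. With $s_k=\tau_{\pi(k)}-\tau_{\pi(1)}$ we obtain

$$w_{k,i}/|w_{k,i}|=e(\xi_is_k+\epsilon_{k,i}),\qquad |\epsilon_{k,i}|\le\varepsilon'=O_*(\varepsilon),$$

and $(b+1)\varepsilon'<1/4$ by hypothesis. Since $|s_k|<T=1/(4\xi_0)$ and $\xi_i\le b\,\xi_{i-1}$, induction on $i$ shows that step 4 selects $t_{k,i}=s_k+\epsilon_{k,i}/\xi_i$. At $i=J$ the error is at most $4\Delta\varepsilon'$. ∎

### B. An auxiliary design with constant oversampling

The next lemma uses hashing by random dilation followed by peeling, as in sparse Fourier algorithms [8], [17]. Random dilation was used to condition Prony's method in [18].

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for $n\ge2$ and $\eta\in(0,1)$, some random set $\mathcal A=\mathcal A(n,\eta)\subset[-6/\Delta,6/\Delta]$ of at most $C_0n/\eta$ points has the following property. For each $\Delta$-separated $\Sigma\subset\mathbb R$ with $|\Sigma|\le n$, with probability at least $1-\eta$, every $f(\omega)=\sum_{\lambda\in\Sigma}c_\lambda e(\omega\lambda)$ satisfies*

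$$\|c\|_1\le\eta^{-1}n^{C_0}\max_{\mathcal A}|f| .$$

*Proof.* Let $I=\lceil\log_2\log_2(4n)\rceil$. Choose a positive integer $p=O(\log n)$ with

$$I\,n\,(54p)^I\le2^{p-1}. \tag{6}$$

For $i\in[I]$, let $q_i$ be the least even integer such that $m_i:=pq_i\ge5120\cdot2^{-i}n/\eta$. Draw the $\theta_i$ independently and uniformly from $[1/(m_i\Delta),2/(m_i\Delta)]$, and set

$$\mathcal A=\bigcup_{i\in[I]}\{t\theta_i:t\in\mathbb Z,\ |t|\le3m_i\}.$$

This set has the stated size and range.

*Peeling.* Start with $\Sigma_1=\Sigma$. At stage $i$, fix $\lambda\in\Sigma_i$ and write $x_\mu=\theta_i(\mu-\lambda)$ for $\mu\in\Sigma$. Call $\mu\in\Sigma_i\setminus\{\lambda\}$ *near* if $|\mu-\lambda|\le m_i\Delta/8$. Call it *colliding* if it is not near and $|x_\mu|_{\mathbb T}\le1/q_i$. Define

$$V_\lambda=\sum_{\mu\text{ colliding}}\log_2\frac{2}{q_i|x_\mu|_{\mathbb T}},\qquad \Sigma_{i+1}=\{\lambda\in\Sigma_i:V_\lambda>2^{-i}p\}.$$

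If $\mu$ is not near, then $x_\mu$ is uniform on an interval longer than $1/8$, so $|x_\mu|_{\mathbb T}$ has density at most 16. Given $\Sigma_i$, it follows that $\mathbb EV_\lambda\le40|\Sigma_i|/q_i$, and hence

$$\mathbb E|\Sigma_{i+1}|\le40\cdot2^i|\Sigma_i|^2/m_i .$$

By Markov's inequality, $|\Sigma_{i+1}|\le8^i|\Sigma_i|^2/(128n)$ except with probability $2^{-i}\eta$. Assume that this holds at every stage. The numbers $\beta_i=8^{i+1}|\Sigma_i|/(128n)$ satisfy $\beta_1\le1/2$ and $\beta_{i+1}\le\beta_i^2$. Thus $\beta_{I+1}\le1/(4n)$, which forces $\Sigma_{I+1}=\emptyset$.

*Filters.* Fix $\lambda\in\Sigma_i\setminus\Sigma_{i+1}$ and write $q=q_i$, $m=m_i$. The normalized Fejér kernel $F_q(x)=\big(\sin(\pi qx)/(q\sin\pi x)\big)^2$ satisfies $F_q(x)\le\min\big(1,(2q|x|_{\mathbb T})^{-2}\big)$. Let $P$ be the product of the following three trigonometric polynomials, each of degree at most $m$ and equal to 1 at 0.

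- The first is $F_q^{\,p}$. It is at most 1 everywhere, and at most $4^{-p}$ when $|x|_{\mathbb T}\ge1/q$.
- The second is
$$\prod_{\mu\text{ colliding}}\frac{e(qx/2)-e(qx_\mu/2)}{1-e(qx_\mu/2)} .$$
It has at most $V_\lambda\le p/2$ factors, each bounded by $1/(q|x_\mu|_{\mathbb T})$. Its modulus is therefore at most $2^{V_\lambda}$.
- The third vanishes at all near points $x_\mu$ and has modulus at most 6. To construct it, note that these points together with 0 are $1/m$-separated in $[-1/4,1/4]$. The symmetric matrix $(F_m(x-x'))$ on them has off-diagonal row sums at most $\pi^2/12<5/6$. Interpolation by translates of $F_m$ thus uses coefficients of $\ell_1$ norm at most 6.

Hence $|P|\le H_i:=6\cdot2^{2^{-i}p}$, and $|P(x)|\le4^{-p}H_i$ for $|x|_{\mathbb T}\ge1/q$. Moreover, $P(x_\mu)=0$ for every $\mu\in\Sigma_i\setminus\{\lambda\}$ with $|x_\mu|_{\mathbb T}\le1/q$.

The sum $\sum_{\mu\in\Sigma}c_\mu P(x_\mu)$ is a combination of at most $7m$ samples $f(t\theta_i)$ with weights bounded by $H_i$. Putting $\zeta=7m_1\max_{\mathcal A}|f|+4^{-p}\|c\|_1$, we get

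$$|c_\lambda|\le H_i\Big(\zeta+\sum_{\mu\notin\Sigma_i,\ |x_\mu|_{\mathbb T}\le1/q}|c_\mu|\Big). \tag{7}$$

*Summation.* An arc of length $1/q$ contains $\theta_i\lambda$ modulo 1 for at most $4p$ points $\lambda\in\Sigma_i\setminus\Sigma_{i+1}$. Indeed, relative to one such point, at most $2p$ others are near and at most $p/2$ are colliding. So each $\mu$ occurs at most $8p$ times when (7) is summed over $\lambda$.

With $a_i=\sum_{\lambda\in\Sigma\setminus\Sigma_{i+1}}|c_\lambda|$ and $a_0=0$, this gives $a_i\le9pH_i(a_{i-1}+n\zeta)$. By (6),

$$\|c\|_1=a_I\le I\,n\,(54p)^I2^p\zeta\le4^p\zeta/2 .$$

Rearranging yields $\|c\|_1\le7\cdot4^pm_1\max_{\mathcal A}|f|$, which has the required form. ∎

### C. The calibration equations have few small singular values

Let $m=S+d$ and $\mathcal R=\{1\}\cup\big(\{S,S-d,S-2d,\dots\}\cap[S]\big)$. Put $d_1=d$. For $k\in\mathcal R\setminus\{1\}$, let $d_k\le d$ be the distance from $k$ to the preceding element of $\mathcal R$. The integer intervals $[S-k,\,S-k+d_k)$, $k\in\mathcal R$, partition $\{0,\dots,m-2\}$.

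Consider the $N=m+|\mathcal R|S$ variables $h_0,\dots,h_{m-1}$ and $v_{lk}$, where $l\in[S]$ and $k\in\mathcal R$. Let $\mathbf H(\Gamma)$ be the matrix of the linear forms

$$h_0\qquad\text{and}\qquad h_n-\sum_lv_{lk}(z_l/z_k)^n,\quad k\in\mathcal R,\ \ 0\le n<S+d_k. \tag{8}$$

Since $\sum_kd_k=m-1$, this matrix is $N\times N$.

**Lemma C.1.** *Let $\Gamma$ be uniform on $[1/\Delta,2/\Delta]$ and let $K>0$. The expected number of singular values of $\mathbf H(\Gamma)$ below $(2N)^{-K}$ is at most $4N/K$.*

Counting small singular values through a lower bound on the determinant is a familiar idea, used for example in [19]. The main work is to obtain such a bound uniformly in $\mathcal T$.

*Proof.* Let $p_k(x)=\prod_l(x-z_l/z_k)$. It factors as

$$p_k(x)=\mu_k\,(x-1)\,x^{S-k}\,r_k(x),$$

where

$$r_k(x)=\prod_{l<k}\Big(1-x\frac{z_k}{z_l}\Big)\prod_{l>k}\Big(1-\frac1x\frac{z_l}{z_k}\Big)$$

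and $\mu_k=\prod_{l<k}(-z_l/z_k)$ has modulus one for real $\Gamma$.

In block $k$ of (8), for $0\le i<d_k$, replace the form with index $S+i$ by the combination of forms whose weights are the coefficients of $x^ip_k(x)$. This is a unit triangular row operation, and it removes $v$ from these rows.

The matrix is now block triangular. It has $|\mathcal R|$ Vandermonde blocks of size $S$, and one block of size $m$ whose rows are the coefficients of $1$ and of the polynomials $x^ip_k(x)$. Express this last block in the basis $1,\,(x-1),\,(x-1)x,\dots,(x-1)x^{m-2}$, which is again a unit triangular change. For real $\Gamma$ we obtain

$$|\det\mathbf H(\Gamma)|=|\psi(\Gamma)|,\qquad \psi(\Gamma)=\det\mathbf R(\Gamma)\prod_{k<l}(1-z_l/z_k)^{|\mathcal R|}.$$

Here $\mathbf R$ is square of size $m-1$. Its row $n$ lists the coefficients of the polynomial $x^nr_k(x)$, where $k$ is determined by $n\in[S-k,\,S-k+d_k)$.

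The function $\psi$ is a polynomial in the ratios $z_l/z_k=e(\Gamma(\tau_l-\tau_k))$ with $l>k$. It is therefore entire in $\Gamma$ and bounded in the lower half-plane.

At $\Gamma_*=(3/2-\mathrm j)/\Delta$ we have $|z_l/z_k|\le a^{l-k}$ for $l>k$, where $a=\exp(-2\pi)$. The coefficients of $r_k-1$ then have absolute sum at most

$$\prod_{i\ge1}(1+a^i)^2-1<1/2 .$$

Every eigenvalue of $\mathbf R(\Gamma_*)$ thus lies within $1/2$ of 1. Since also $\prod_{i\ge1}(1-a^i)>1/2$, we conclude that $|\psi(\Gamma_*)|\ge2^{-N}$.

For a bounded analytic function in a half-plane, the logarithm of its modulus at a point is at most the Poisson average of its boundary log-modulus [20, Ch. II]. Consequently

$$\sum_{i=1}^N\log\frac N{\sigma_i(\mathbf H(\Gamma))}=N\log N-\log|\psi(\Gamma)|$$

has Poisson average at most $N\log(2N)$ at $\Gamma_*$. Every summand is nonnegative, because the entries of $\mathbf H$ have modulus at most one.

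The Poisson kernel at $\Gamma_*$ is at least $4\Delta/(5\pi)>\Delta/4$ on $[1/\Delta,2/\Delta]$. The sum therefore has expectation at most $4N\log(2N)$. Each singular value below $(2N)^{-K}$ contributes at least $K\log(2N)$ to it. ∎

### D. From few directions to few coordinates

**Lemma D.1.** *Let $\Theta=\operatorname{diag}(e(x_1),\dots,e(x_n))$ with real $x_i$. Let $\mathcal W\subset\mathbb C^n$ be a subspace of dimension at most $r$, and let $d\ge4$. Define the seminorm and the pair count*

$$|c|_{\mathcal W}=\max_{0\le t<d}\ \min_{w\in\mathcal W}\|\Theta^tc-w\|,\qquad \Pi=\#\{(i,i'):|x_i-x_{i'}|_{\mathbb T}\le4/d\}.$$

*There is a set $\mathcal B\subset[n]$ with $|\mathcal B|\le2\sqrt{r\Pi}$ such that $|c_i|\le2n|c|_{\mathcal W}$ for all $c$ and all $i\notin\mathcal B$.*

*Proof.* We use the following bound from [4]. A Vandermonde matrix with $d$ consecutive powers, whose phases are $s$-separated modulo 1, has squared smallest singular value at least $d-1/s-1$. For $s=2/d$ this is at least $d/4$.

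Fix $c$, and call $i$ *large* if $|c_i|>2|c|_{\mathcal W}$. The matrix $[c,\Theta c,\dots,\Theta^{d-1}c]$ is within $\sqrt d\,|c|_{\mathcal W}$ of a matrix of rank at most $r$. If $r+1$ large indices had $2/d$-separated phases, the corresponding rows would have smallest singular value greater than $\sqrt d\,|c|_{\mathcal W}$. This is impossible.

A maximal separated set of large indices therefore has at most $r$ elements. It splits the large indices into at most $r$ groups of diameter at most $4/d$. By Cauchy–Schwarz, every $c$ has at most $\sqrt{r\Pi}$ large indices.

Let $\mathcal B$ consist of the $i$ for which some $c$ has $|c_i|>2n|c|_{\mathcal W}$. For each $i\in\mathcal B$, scale such a vector $c^{(i)}$ so that $|c^{(i)}|_{\mathcal W}\le1$ and $|c^{(i)}_i|>2n$.

The sum $c=\sum_{i\in\mathcal B}\pm c^{(i)}$ with independent random signs has $|c|_{\mathcal W}\le n$. Given the other signs, at least one choice of sign $i$ makes $|c_i|>2n$. Each $i\in\mathcal B$ is thus large with probability at least $1/2$, and so $|\mathcal B|/2\le\sqrt{r\Pi}$. ∎

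### E. Proof of Theorem IV.1

*Size and band.* For design (i),

$$|\Omega|\le(S+2d+1)+2C_0n_0/\eta_0+(J+2)\le(1+\delta)S+J+C_1/\eta .$$

Every frequency has modulus at most $2(S+2d)/\Delta\le11S/\Delta$. The claims for design (ii) follow directly from Lemma B.1.

*Rigidity of design (ii).* For any $u$ and $B$,

$$|f_1(\omega)-f_S(\omega)|\le2\|E\|_F,\qquad\omega\in\Omega_1. \tag{9}$$

Lemma B.1 with $\Sigma=\Lambda$ gives (2) with $Q=2\eta_0^{-1}(2S)^{C_0}$, except with probability $\eta_0$.

*Rigidity of design (i).* In Appendix C we have $N\le13S/\delta$. Set $K=(1320C_0)^2(\delta\eta_0)^{-4}$. Let $\mathcal W_0$ be the span of the right singular vectors of $\mathbf H(\Gamma)$ with singular values below $(2N)^{-K}$, and put $r=\dim\mathcal W_0$.

Because $1,S\in\mathcal R$, the map $(h,v)\mapsto c(v)\in\mathbb C^\Lambda$ is well defined, and its norm is $\sqrt2$. Let $\mathcal W$ be the image of $\mathcal W_0$ under this map. Apply Lemma D.1 to $\mathcal W$ with phases $\Gamma\lambda$, $\lambda\in\Lambda$. For the fixed $\mathcal T$, the resulting set $\mathcal B\subset\Lambda$ depends only on $\Gamma$.

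If $|s|\ge\Delta$, then $\Gamma s$ modulo 1 has density at most 2. Hence

$$\mathbb E\,\Pi\le2S+(2S)^2\cdot16/d\le514S/\delta .$$

By Lemma C.1 and Markov's inequality, except with probability $2\eta_0$,

$$r\le\frac{52S}{\delta\eta_0K}\qquad\text{and}\qquad \Pi\le\frac{514S}{\delta\eta_0}.$$

On this event,

$$|\mathcal B|\le\frac{330S}{\delta\eta_0\sqrt K}\le n_0 .$$

Since $\mathcal A$ is independent of $\Gamma$, the conclusion of Lemma B.1 holds for $\Sigma=\mathcal B$ except with a further probability $\eta_0$.

Now take any $u$ and $B$, and write $c=c(B)$. For $0\le t<d$, define

$$h_n=u_{(n+t)\Gamma}-u_{t\Gamma},\qquad v_{lk}=B_{lk}(z_l/z_k)^t-u_{t\Gamma}\,\mathbf 1_{l=k}.$$

Then $h_0=0$, and the other forms in (8) equal $u_{(n+t)\Gamma}-f_k((n+t)\Gamma)$. All these frequencies belong to $\Omega_1$, so $\|\mathbf H(\Gamma)(h,v)\|\le\|E\|_F$. Thus $(h,v)$ lies within $(2N)^K\|E\|_F$ of $\mathcal W_0$.

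Also $c(v)=\Theta^tc$. It follows that $|c|_{\mathcal W}\le\sqrt2\,(2N)^K\|E\|_F$, and Lemma D.1 gives

$$\sum_{\lambda\notin\mathcal B}|c_\lambda|\le12S^2(2N)^K\|E\|_F .$$

Combining this with (9), the sum $\sum_{\lambda\in\mathcal B}c_\lambda e(\omega\lambda)$ is bounded on $\mathcal A$ by $13S^2(2N)^K\|E\|_F$. Lemma B.1 now bounds the remaining coefficients. Hence (2) holds with

$$Q=25\,\eta_0^{-1}n_0^{C_0}S^2(2N)^K .$$

*Eigenvalue gap.* The same density bound and a union bound give $|z_k-z_l|\ge\eta_0/S^2$ for all $k\ne l$, except with probability $\eta_0$. Enlarge $Q$ to exceed $\rho$, $M$ and $S^2/\eta_0$. Since $M\ge S\vee(1/\eta)$, we have $Q\le(\rho M)^{C'}$, where $C'=O((\delta\eta)^{-5})$ for design (i) and $C'=O(1)$ for design (ii).

*Subspace error.* Condition on a design with these properties. With $Y=G\Phi X$, write

$$\widehat Y\widehat Y^{\mathsf H}-L\sigma^2I=YY^{\mathsf H}+F,\qquad F=YZ^{\mathsf H}+ZY^{\mathsf H}+(ZZ^{\mathsf H}-L\sigma^2I).$$

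The Davis–Kahan theorem [21] gives $\operatorname{dist}(\widehat U,U)\le2\|F\|/\sigma_S^2(Y)$. Computing second moments of the entries of $F$ gives

$$\mathbb E\|F\|\le2\sigma\sqrt M\,\|Y\|_F+M\sigma^2\sqrt L .$$

Moreover, $\|Y\|_F\le\rho G_{\min}M\|X\|$ and $\sigma_S(Y)\ge G_{\min}\sigma_S(X)/Q$. Therefore

$$\operatorname{dist}(\widehat U,U)\le4Q^2M^2\rho\,\nu/\eta_0$$

except with probability $\eta_0$. The total failure probability is at most $5\eta_0=\eta$. Proposition III.1 completes the proof when $C_1$ is large enough. ∎

### F. Proof of Theorem V.1

Let $N_\Delta=\lfloor T/\Delta\rfloor\ge2S$. We use subsets of $\{0,\Delta,\dots,(N_\Delta-1)\Delta\}$ that contain 0. If $\operatorname{md}(\mathcal T,\widehat{\mathcal T})<\Delta/4$, then subtracting the smallest estimate and rounding to the grid recovers $\mathcal T$. It suffices to bound the probability of exact recovery.

*(a)* Fix $\tau_k=(k-1)\Delta$ for $k<S$, and let $\tau_S$ range over the remaining grid points. There are at least $T/(4\Delta)$ of them. Only column $S$ of $\widehat Y/\sqrt L$ depends on $\tau_S$. Its entries are independent complex Gaussians with variance $s^2=\sigma^2/L$ and means on the unit circle.

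Given $\Omega$, the sum of the success probabilities over all values of $\tau_S$ is at most the integral of the pointwise largest density. That integral is at most

$$\left(\int_{\mathbb C}\frac{\exp\big(-(|y|-1)^2/s^2\big)}{\pi s^2}\,dy\right)^{M}\le\left(1+\frac{2\sqrt\pi}s\right)^{M}\le\left(1+\frac8\nu\right)^{M},$$

where we used $\nu\le2s$. Averaging over $\Omega$ proves (a).

*(b)* We may assume that $S$ is large. Let $\tau_1=0$, and let $\tau_2,\dots,\tau_S$ be uniformly random distinct nonzero grid points, listed in random order.

Let $X_0$ be an $S\times2S$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries, and form $X$ by multiplying its last row by $10/S$. The extreme singular values of $X_0/\sqrt S$ converge to $\sqrt2\pm1$ [22]. By Gaussian concentration, $\kappa(X_0)\le10$, and hence $\kappa(X)\le S$, except with probability $O(1/S)$.

The numbers $\ell_k=(\Phi^\dagger\Phi)_{kk}$ are nonnegative and sum to at most $M$. Exchangeability gives $\mathbb E\,\ell_S\le M/(S-1)$. Put $\gamma=S^{-1/3}$. Then $\ell_S\le1-\gamma$ except with probability $M/((1-\gamma)(S-1))$.

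On this event, the last column of $I-\Phi^\dagger\Phi$ is a null vector of $\Phi$ whose last entry and squared norm both equal $1-\ell_S\ge\gamma$. Let $\Phi'$ denote the first $S-1$ columns of $\Phi$. The last column of $\Phi$ then equals $\Phi'a$ for some $a$ with $\|a\|\le\gamma^{-1/2}$.

Write $X'$ for the first $S-1$ rows of $X_0$ and $x^\top$ for its last row. The data are

$$\Phi'\big(X'+(10/S)\,a\,x^\top\big).$$

By Pinsker's inequality, shifting a standard complex Gaussian vector changes its law in total variation by at most the norm of the shift. The data are therefore within $(10/S)\sqrt{2S/\gamma}=O(S^{-1/3})$ of $\Phi'X'$ in total variation.

Given $\Omega$ and the other locations, $\Phi'X'$ is independent of $\tau_S$, which is uniform on more than $S$ points. An estimator using $\Phi'X'$ thus succeeds with probability at most $1/S$. Altogether,

$$1-\eta\le\frac M{(1-\gamma)(S-1)}+O(S^{-1/3}),$$

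which proves (b). ∎
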